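# A short convergence proof without the Kurdyka–Łojasiewicz inequality for constrained low-tubal-rank tensor recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constrained tubal rank and sparsity decomposition (CTSD) splits a hyperspectral image into a low-tubal-rank part and a bounded sparse part. Zhao, Zhang, Jiang, Ng, and Zhang proved that exact proximal alternating minimization (PAM) for this model converges to a critical point. Their proof rests on the nonsmooth Kurdyka–Łojasiewicz (K–L) inequality. We give a shorter proof, valid for all positive proximal parameters and all choices of exact minimizers in the subproblems. The iterates are compared with an auxiliary sequence that has the same objective values and eventually monotone coordinates. No K–L inequality, stratification, or subdifferential calculus is needed. The only external tools are the Tarski–Seidenberg theorem and the piecewise monotonicity of semi-algebraic functions of one variable. We also give a direct proof of their error bound for the inexact t-SVD, with two displayed formulas corrected, for tensors whose Fourier slices have rank at least the target rank.

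**Keywords:** Tensor tubal rank; Non-convex optimization; Proximal alternating minimization; Semi-algebraic sets

## 1. Introduction

A noisy hyperspectral image can be modeled as a third-order tensor that is the sum of a clean image, sparse noise, and Gaussian noise. Zhao et al. [1] describe the clean image by its tubal rank, which comes from the tensor singular value decomposition (t-SVD) [2]. They estimate the first two components by alternating between two non-convex constraint sets. It is easy to see that the objective decreases. The difficulty is to show that the whole sequence of iterates converges.

The established tool for this purpose is the K–L inequality. Kurdyka [3] proved it for smooth definable functions, and Bolte et al. [4] extended it to nonsmooth functions through Whitney stratifications. Attouch et al. [5,6] derived the convergence of PAM from it, and Bolte et al. [7] treated a linearized variant. The proof in [1] verifies the hypotheses of [6], so most of its work is contained in [4,6].

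Later studies streamlined this route. Schneider and Uschmajew [8] developed a Łojasiewicz analysis for varieties of low-rank matrices. Lewis and Tian [9] replaced subgradients by the metric slope, and theirs is the simplest complete treatment that we know. It still differentiates along a selected curve, builds a concave desingularizing function, stratifies the domain, and makes the inequality uniform over the cluster set.

The idea that we take from this literature is the *talweg*, a curve that passes through a flattest point of each level set. It goes back to [3] and is studied in [10,11], where its finite length yields an integrability property of the inverse slope or of its set-valued analogue. We use a talweg to bound the steps of the algorithm directly.

### 1.1. Problems and motivations

Fix $\mathcal X\in\mathbb R^{n_1\times n_2\times n_3}$, integers $r,q\ge0$, and $0\le c<\infty$. The CTSD model [1] is

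$$
\min_{\mathcal L\in\mathcal C,\ \mathcal S\in\mathcal D}\ N(\mathcal L,\mathcal S):=\tfrac12\|\mathcal X-\mathcal L-\mathcal S\|_F^2, \tag{1}
$$

where

$$
\mathcal C=\{\mathcal L:\operatorname{rank}_t(\mathcal L)\le r\},\qquad
\mathcal D=\{\mathcal S:\|\mathcal S\|_0\le q,\ \|\mathcal S\|_\infty\le c\}.
$$

The main result of [1], its Theorem 2, states that exact PAM converges to a critical point of this problem. Two observations suggest a simpler proof.

(1) *Analytic aspect.* Each iterate is a global minimizer of a quadratic subproblem. This gives an inequality against every feasible point, and passing to subgradients discards that information.

(2) *Geometric aspect.* A bounded monotone sequence has summable increments. If flatness is measured without derivatives, eventual monotonicity is the only regularity that the talweg needs.

### 1.2. Contributions

- We prove [1, Theorem 2] in full, together with finite length of the iterates. The argument reduces to one recursion, inequality (8) below. To our knowledge, this direct comparison with a talweg has not appeared before.
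- We prove the accuracy bound [1, Theorem 3] without the four auxiliary matrix results used there. The bound is taken in the form reached at the end of the proof in [1], and it requires Fourier slices of rank at least $r$.

### 1.3. Paper organization

Section 2 fixes the notation and states the two facts that we cite. Section 3 contains the proofs. Section 4 compares the convergence proof with earlier ones, and Section 5 concludes.

## 2. Notations and preliminaries

For a tensor $\mathcal X$, let $\bar X^{(1)},\dots,\bar X^{(n_3)}$ be its frontal slices after the discrete Fourier transform along the third mode. The tensor product $*$, the conjugate transpose, the inverse, and the t-SVD act on these slices as the corresponding matrix operations [2]. The tubal rank and the tensor spectral norm are

$$
\operatorname{rank}_t(\mathcal X)=\max_i\operatorname{rank}\bar X^{(i)},\qquad \|\mathcal X\|=\max_i\|\bar X^{(i)}\|_2 .
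$$

The number of nonzero entries is $\|\mathcal S\|_0$, and the largest absolute entry is $\|\mathcal S\|_\infty$. We regard a pair $z=(\mathcal L,\mathcal S)$ as a Euclidean vector with norm $|z|=(\|\mathcal L\|_F^2+\|\mathcal S\|_F^2)^{1/2}$. Let $M$ equal $N$ on $\mathcal C\times\mathcal D$ and $+\infty$ elsewhere.

**Definition 1** (Critical point). A point $z^*\in\mathcal C\times\mathcal D$ is *Fréchet critical* for $M$ if

$$
\liminf_{w\to z^*,\ w\ne z^*}\frac{M(w)-M(z^*)}{|w-z^*|}\ge0 .
$$

Such a point is also critical in the sense of [1,5,6], because the limiting subdifferential contains the Fréchet subdifferential by definition.

**Definition 2** (Semi-algebraic set). A subset of $\mathbb R^n$ is *semi-algebraic* if it is a finite union of sets, each given by finitely many polynomial equations and strict inequalities. A map is semi-algebraic if its graph is.

The set $\mathcal C$ is the common zero set of the real and imaginary parts of the minors of order $r+1$ of the Fourier slices. The set $\mathcal D$ is a finite union of compact boxes, one for each admissible support. Hence both sets are closed and semi-algebraic.

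**Fact 1** (Tarski–Seidenberg [12, Proposition 2.2.4]). *A set defined by a finite formula built from real polynomial equations and inequalities, logical connectives, and quantifiers over real variables is semi-algebraic.*

**Fact 2** (Monotonicity [13, Chapter 3, (1.2)]). *If $A\subset\mathbb R$ and $h:A\to\mathbb R$ is semi-algebraic, then $A$ is a finite disjoint union of points and intervals on each of which $h$ is monotone, possibly constant.*

**Remark 1.** Fact 2 follows quickly from Fact 1. The graph of $h$ has empty interior, so it lies in the zero set of a nonzero square-free polynomial $p(v,u)$. Away from the finitely many zeros of the leading coefficient and the discriminant of $p$ in $u$, the real roots form smooth branches $\xi_1(v)<\xi_2(v)<\cdots$. By Fact 1, the sets where $h=\xi_j$ and where $\xi_j'$ has a given sign are semi-algebraic. They are therefore finite unions of points and intervals. Cutting $A$ at their endpoints and at the excluded zeros gives the partition.

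## 3. Exact PAM and inexact PAM for CTSD

### 3.1. Exact PAM and its convergence analysis

Let $\lambda,\mu>0$ and $z^0=(\mathcal L^0,\mathcal S^0)\in\mathcal C\times\mathcal D$; in [1], $z^0=0$. Exact PAM generates $z^t=(\mathcal L^t,\mathcal S^t)$ for $t\ge1$ by

$$
\mathcal L^{t}\in\operatorname*{arg\,min}_{\mathcal L\in\mathcal C}\Big\{N(\mathcal L,\mathcal S^{t-1})+\tfrac1{2\lambda}\|\mathcal L-\mathcal L^{t-1}\|_F^2\Big\}, \tag{2}
$$

$$
\mathcal S^{t}\in\operatorname*{arg\,min}_{\mathcal S\in\mathcal D}\Big\{N(\mathcal L^{t},\mathcal S)+\tfrac1{2\mu}\|\mathcal S-\mathcal S^{t-1}\|_F^2\Big\}. \tag{3}
$$

Completing the squares turns (2) and (3) into projections onto the nonempty closed sets $\mathcal C$ and $\mathcal D$. Thus minimizers exist, and the iteration is Algorithm 1 of [1] without its stopping test. Ties may be broken arbitrarily.

**Theorem 1.** *Every sequence generated by (2)–(3) satisfies $\sum_{t\ge1}|z^t-z^{t-1}|<\infty$ and converges to a Fréchet critical point of $M$.*

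The proof uses two lemmas. Put

$$
\Delta_t=N(z^{t-1})-N(z^t),\qquad a=\frac1{2\max(\lambda,\mu)},\qquad b=1+\frac1{\min(\lambda,\mu)},\qquad K=\frac{b^2}{a}+\frac b2 .
$$

**Lemma 1.** *For all $t\ge1$ and $w\in\mathcal C\times\mathcal D$,*

$$
a\,|z^t-z^{t-1}|^2\le\Delta_t, \tag{4}
$$

$$
N(z^t)-N(w)\le\tfrac14\Delta_t+K|w-z^t|^2 . \tag{5}
$$

**Proof.** Test (2) with $\mathcal L^{t-1}$ and (3) with $\mathcal S^{t-1}$. Adding the two inequalities gives (4).

Write $\mathcal R=\mathcal X-\mathcal L^t-\mathcal S^t$, $(\mathcal E,\mathcal G)=z^t-z^{t-1}$, and $(\mathcal U,\mathcal V)=w-z^t$. Test (2) with $\mathcal L^t+\mathcal U$ and (3) with $\mathcal S^t+\mathcal V$. Expanding the squares gives

$$
\langle\mathcal R,\mathcal U\rangle\le\langle\lambda^{-1}\mathcal E-\mathcal G,\,\mathcal U\rangle+\tfrac b2\|\mathcal U\|_F^2,\qquad
\langle\mathcal R,\mathcal V\rangle\le\langle\mu^{-1}\mathcal G,\,\mathcal V\rangle+\tfrac b2\|\mathcal V\|_F^2 .
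$$

The pair $(\lambda^{-1}\mathcal E-\mathcal G,\ \mu^{-1}\mathcal G)$ has norm at most $b|z^t-z^{t-1}|$. Hence

$$
\begin{aligned}
N(z^t)-N(w)&=\langle\mathcal R,\mathcal U+\mathcal V\rangle-\tfrac12\|\mathcal U+\mathcal V\|_F^2\\
&\le b\,|z^t-z^{t-1}|\,|w-z^t|+\tfrac b2|w-z^t|^2\\
&\le\tfrac a4|z^t-z^{t-1}|^2+K|w-z^t|^2,
\end{aligned}
$$

where the last step is the arithmetic–geometric mean inequality. Now (4) gives (5). $\square$

**Lemma 2.** *Let $Z\subset\mathbb R^n$ be compact and semi-algebraic, and let $f,g:Z\to\mathbb R$ be continuous and semi-algebraic. If $z^t\in Z$ and $f(z^t)$ is nonincreasing, then there are points $y^t\in Z$ with*

$$
f(y^t)=f(z^t),\qquad g(y^t)\le g(z^t),\qquad \sum_t|y^{t+1}-y^t|<\infty . \tag{6}
$$

**Proof.** For $v\in f(Z)$, let $\gamma(v)$ be the point $y$ of the compact set $\{y\in Z:f(y)=v\}$ for which $(g(y),y_1,\dots,y_n)$ is lexicographically least. It exists, since we can minimize these $n+1$ continuous functions in turn. This definition is a formula of the kind allowed in Fact 1, so the coordinates of $\gamma$ are semi-algebraic.

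Set $y^t=\gamma(f(z^t))$. The first two properties in (6) hold by construction. By Fact 2, $f(Z)$ splits into finitely many points and intervals on each of which all coordinates of $\gamma$ are monotone. The monotone sequence $f(z^t)$ eventually stays in one piece. Thus each coordinate of $y^t$ is bounded and eventually monotone, and its increments are absolutely summable. $\square$

**Proof of Theorem 1.** Firstly, we construct the comparison sequence. By (4), all iterates lie in the closed semi-algebraic set

$$
Z=\{z\in\mathcal C\times\mathcal D:N(z)\le N(z^0)\}.
$$

This set is compact, because both $\mathcal S$ and $\mathcal X-\mathcal L-\mathcal S$ are bounded on it. For $z\in Z$, define

$$
g(z)=\max_{w\in Z}\big\{N(z)-N(w)-K|w-z|^2\big\}. \tag{7}
$$

The function $g$ is continuous by compactness and semi-algebraic by Fact 1. Inequality (5) gives $g(z^t)\le\Delta_t/4$ for $t\ge1$. Let $y^t$ be given by Lemma 2 with $f=N$.

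Secondly, we bound the length. Taking $z=y^t$ and $w=y^{t+1}$ in (7), and using (6), we obtain

$$
\Delta_{t+1}=N(y^t)-N(y^{t+1})\le g(y^t)+K|y^{t+1}-y^t|^2\le\tfrac14\Delta_t+K|y^{t+1}-y^t|^2 .
$$

Consequently,

$$
\sqrt{\Delta_{t+1}}\le\tfrac12\sqrt{\Delta_t}+\sqrt K\,|y^{t+1}-y^t| . \tag{8}
$$

Sum (8) over $1\le t<T$ and absorb the terms $\frac12\sqrt{\Delta_t}$ into the left side. With (4), this gives, for every $T$,

$$
\sqrt a\sum_{t=1}^{T}|z^t-z^{t-1}|\le\sum_{t=1}^{T}\sqrt{\Delta_t}\le2\sqrt{\Delta_1}+2\sqrt K\sum_{t\ge1}|y^{t+1}-y^t| .
$$

The right side is finite by (6). Hence $z^t$ has finite length and converges to some $z^*\in Z$.

Thirdly, we check criticality. Since $\Delta_t\to0$, letting $t\to\infty$ in (5) yields

$$
M(w)-M(z^*)\ge-K|w-z^*|^2
$$

for $w\in\mathcal C\times\mathcal D$. The same inequality is trivial for all other $w$. Dividing by $|w-z^*|$ shows that $z^*$ is Fréchet critical. $\square$

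**Remark 2.** Inequality (4) and the absorption after (8) are standard; see [5, Lemma 5 and Theorem 8]. The lexicographic choice is the usual way to make a semi-algebraic selection. The function $g$ is the gap between $N$ and its Moreau envelope on $Z$, and related envelopes are used within the K–L framework in [14]. The step specific to this proof is to minimize $g$ on each level and then test its definition at the *next* comparison point. The points $y^t$ need not be close to the iterates.

### 3.2. Inexact PAM and its accuracy analysis

Inexact PAM [1] replaces the truncated t-SVD that solves (2) by a randomized approximation. In this subsection, $\mathcal X$ is the tensor to be truncated and $1\le r\le\min(n_1,n_2)$. For $\mathcal A\in\mathbb R^{n_2\times r\times n_3}$, the approximation is

$$
\mathcal X_{\rm BRP}=\mathcal X*\mathcal Y*(\mathcal Y^H*\mathcal Y)^{-1}*\mathcal Y^H,\qquad \mathcal Y=\mathcal X^H*\mathcal X*\mathcal A . \tag{9}
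$$

Suppressing the slice index on the factors, split the thin SVD of each Fourier slice after its $r$ largest singular values:

$$
\bar X^{(i)}=X_r+X_p,\qquad X_r=U_rF_rV_r^H,\qquad X_p=U_pF_pV_p^H .
$$

The truncated t-SVD $\mathcal X_r$ has the Fourier slices $X_r$.

**Theorem 2.** *Suppose that $F_r$ and $V_r^H\bar A^{(i)}$ are invertible in every slice. Then (9) is well defined and*

$$
\|\mathcal X_r-\mathcal X_{\rm BRP}\|\le\max_i\|B_i\|_2,\qquad B_i=F_p^2\,(V_p^H\bar A^{(i)})\,(V_r^H\bar A^{(i)})^{-1}F_r^{-1}. \tag{10}
$$

The first hypothesis says that every slice has rank at least $r$. The second holds almost surely for a standard Gaussian $\mathcal A$, since each determinant is a nonzero polynomial in its entries.

**Proof.** Fix a slice and write $B=B_i$. The matrix

$$
W=\bar Y^{(i)}(V_r^H\bar A^{(i)})^{-1}F_r^{-1}=V_rF_r+V_pB
$$

has full column rank and the same range as $\bar Y^{(i)}$. So (9) is well defined, and its slice is $\bar X^{(i)}P$, where $P$ is the orthogonal projector onto that range. The error in this slice is $X_r(I-P)-X_pP$.

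Since $(I-P)W=0$,

$$
\|X_r(I-P)\|_2=\|(I-P)V_rF_r\|_2=\|(I-P)V_pB\|_2\le\|B\|_2 .
$$

Next, every singular value in $F_p$ is at most every singular value in $F_r$. Thus, for every vector $x$,

$$
\|X_pWx\|_2=\|F_pBx\|_2\le\|B\|_2\|F_p\|_2\|x\|_2\le\|B\|_2\|F_rx\|_2\le\|B\|_2\|Wx\|_2 ,
$$

which gives $\|X_pP\|_2\le\|B\|_2$. The ranges of $X_r$ and $X_p$ are orthogonal, so for every vector $u$,

$$
\|X_r(I-P)u-X_pPu\|_2^2\le\|B\|_2^2\big(\|(I-P)u\|_2^2+\|Pu\|_2^2\big)=\|B\|_2^2\|u\|_2^2 .
$$

Taking the maximum over the slices proves (10). $\square$

**Remark 3.** Formulas (9) and (10) are those used in the proof in [1], at its equations (40) and (47). Two earlier displays in the text we consulted differ from them and appear to be misprints.

- Equation (28) of [1] inverts $\mathcal A^H*\mathcal X^H*\mathcal X*\mathcal A$. This would make the approximation homogeneous of degree three in $\mathcal X$.
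- Equation (32) of [1] has the index $p$ in the last two factors of $B_i$, and that version is false. For $n_3=r=1$ and $\mathcal X=\operatorname{diag}(2,1)$, its right side equals $1$, while the error tends to $2$ as $\mathcal A\to(0,1)^T$.

The change of basis leading to $W$ comes from Halko et al. [15] and is used for bilateral random projections by Zhou and Tao [16]. Eliminating the leading part through $W$ and splitting the error orthogonally are familiar from structural bounds such as those in [17].

## 4. Discussion

The algorithms are those of [1], so we report no new experiments. Table 1 lists what each proof of Theorem 1 needs once its cited convergence results are unfolded.

**Table 1.** Ingredients of the convergence proofs.

| Ingredient | [1], through [3,4,6] | Through [9] | This paper |
|---|---|---|---|
| Facts 1 and 2 | yes | yes | yes |
| Selection of flat points on level sets | yes | yes | yes |
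| Differentiation along the selected curve | yes | yes | no |
| Stratification into smooth manifolds | Whitney | $C^1$ | no |
| Concave desingularizing function | yes | yes | no |
| Localization near cluster points | yes | yes | no |
| Estimate at each iterate | subgradient | slope | inequality (5) |

The K–L framework is more general. It covers lower semicontinuous objectives and steps that satisfy only a relative error condition, and it provides convergence rates. Our proof uses exact minimization to obtain (5), and we claim no rate. As in [1], the result for inexact PAM concerns one approximate truncation and does not assert convergence of the inexact iterates.

## 5. Conclusion

We proved that exact PAM for CTSD has finite length and converges to a critical point for all positive proximal parameters. The two subproblems give a quadratic inequality at each iterate. A semi-algebraic selection transfers this inequality to a sequence with eventually monotone coordinates, whose length then bounds that of the iterates. We also derived the corrected accuracy bound for the inexact t-SVD, under the stated invertibility conditions, from one orthogonal splitting of the error.
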